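# Wald Inference After Optimal Recursive Partitioning in Smooth Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A complexity-penalized likelihood search over all recursive partitions returns a collection of boxes, or leaves, with a polynomial generalized linear model (GLM) fitted on each. The standard errors of these fits ignore the search. We show that for smooth, nondegenerate targets they are nonetheless asymptotically correct. We treat one-parameter natural exponential families with fitted values in a compact set, any fixed dimension $d$ and polynomial order, and penalties per leaf between $(2d+\delta)\log n$ and $o(n)$. The design is random with a continuous positive density, or equispaced if $d=1$. The Wald statistics, centered at the best polynomial approximations on the selected leaves, have an empirical distribution that converges to the standard normal. This holds for every nearly optimal partition, with no sample splitting or selective adjustment. For constant leaves, every nonconstant analytic target is nondegenerate. For higher orders, an example shows that the condition cannot be dropped. We also determine the number and shapes of the leaves and the exact asymptotic loss. In one dimension we prove a local version for the exact optimizer, allowing arbitrary behavior of the target elsewhere. With slightly more smoothness and a moderate penalty, it yields a confidence interval for the function value itself.

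**Key words:** Cube tiling, generalized linear model, optimal tree, piecewise polynomial, post-selection inference, recursive partitioning.

## 1 Introduction

Tree-structured estimators are valued because their output can be read piece by piece. Kolaczyk and Nowak (2003) developed this view for data such as counts and proportions. Their multiscale GLM maximizes a penalized likelihood over piecewise polynomials on all recursive partitions of an interval, with the aim of reporting the scale and trend of each local component. Their theory bounds the Hellinger risk of the fitted curve as a whole. It leaves open what the sizes of the pieces estimate, and how far the trend reported on a piece can be trusted.

The second question is one of inference after selection. The GLM routine supplies a standard error for each coefficient on each leaf, but the leaves were chosen from exponentially many partitions using the same responses. The usual remedies are to set data aside, to widen the intervals, or to condition on the selection.

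We show that, for a smooth target with nondegenerate derivatives, the unadjusted intervals already have the correct coverage across the leaves, in any fixed dimension. The reason is geometric. Near-optimality forces almost all leaves near a given point to be nearly congruent, and tilings by translates of one box are very constrained. A patch of $M^d$ such boxes is determined by only $O(M^{d-1})$ numbers. The search is therefore left with a vanishing amount of freedom per leaf, too little to alter the distribution of the leaf statistics. The split points need not converge to those of any population tree.

Earlier theory for globally optimized partitions mostly concerns risk (Donoho 1997; Chatterjee and Goswami 2021; Xu *et al.* 2026). For inference on leaves, Athey and Imbens (2016) split the sample, and Wager and Walther (2015) give bounds uniform over trees, at the cost of a factor of order $\sqrt{\log n}$ in width. Jewell *et al.* (2022) and Neufeld *et al.* (2022) condition on the selection, and Bakshi and Panigrahi (2025) randomize it. Neufeld *et al.* observe undercoverage of unadjusted intervals in simulations with greedy trees, and Cattaneo *et al.* (2025) show that Gaussian approximations can fail for such trees. For a single split fitted to a smooth curve, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtain cube-root limits. We know of no earlier justification of unadjusted inference for an optimized partition whose number of leaves grows.

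Several of our ingredients have precedents. That a selection with a short description causes little bias is familiar from adaptive data analysis (Dwork *et al.* 2015; Russo and Zou 2016). Optimal local box shapes appear in deterministic approximation theory (Babenko *et al.* 2011). The property of cube tilings that we use goes back to Keller (1930).

Section 2 defines the estimator and its Wald statistics. Section 3 states the results, Section 4 specializes them, and Section 5 describes their limits. All proofs are in the appendix.

## 2 Multiscale GLMs and Their Wald Statistics

### 2.1 *The Estimator.*

Given design points $t_1,\dots,t_n\in(0,1]^d$, let $y_1,\dots,y_n$ be independent with densities
$$p_{\theta_i}(y)=\exp\{y\theta_i-b(\theta_i)\}$$
in a nondegenerate natural exponential family. A known dispersion parameter can be absorbed by rescaling. Fix a compact interval $\Theta_0$ in the interior of the natural parameter space, and let the unknown function $f$ take values in the interior of $\Theta_0$. We allow two designs.

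1. *Random design.* The $t_i$ are i.i.d. with a density $w$ that is continuous and positive on $[0,1]^d$, and $\theta_i=f(t_i)$.
2. *Equispaced design.* Here $d=1$, $t_i=i/n$, $\theta_i=n\int_{(i-1)/n}^{i/n}f$, and we put $w=1$.

A *box* is a product of left-open, right-closed intervals. A *recursive partition* is obtained from $(0,1]^d$ by repeatedly cutting a box in two along a coordinate. Fix $D\ge1$, and let $k$ be the dimension of the space of polynomials of total degree less than $D$. Such a polynomial $q$ is *admissible* on a box $R$ if $q(t_i)\in\Theta_0$ for all $t_i\in R$. Let $\hat q_R$ maximize
$$\ell_R(q)=\sum_{t_i\in R}\{y_iq(t_i)-b(q(t_i))\}$$
over admissible $q$. The partition is chosen to maximize
$$L(\mathcal P)=\sum_{R\in\mathcal P}\ell_R(\hat q_R)-\lambda\,\#(\mathcal P) \tag{1}$$
over all recursive partitions, and $\hat\theta$ denotes the vector of fitted values. Throughout, $\lambda=\lambda_n$ is deterministic and, for some $\delta>0$,
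$$(2d+\delta)\log n\le\lambda=o(n). \tag{2}$$

For the equispaced design, this is the estimator $\hat\theta_{RP}$ of Kolaczyk and Nowak, with bounded fits as in their risk analysis. Their penalty per interval is $(2+D)\log n$, which satisfies (2).

### 2.2 *Targets on the Selected Leaves.*

Let $q_R^*$ maximize the expectation of $\ell_R(q)$ over admissible $q$, with $R$ and the design held fixed. This is the trend that a GLM on $R$ estimates. For $D=1$ it corresponds to the average of the true means in $R$.

Let $\phi=(\phi_1,\dots,\phi_k)^T$ be the product Legendre basis, orthonormal for the uniform distribution on $R$, in any fixed order. Write $\hat\beta_R$ and $\beta^*_R$ for the coefficients of $\hat q_R$ and $q_R^*$. Factor the observed information as
$$\hat J_R=\sum_{t_i\in R}b''(\hat q_R(t_i))\,\phi(t_i)\phi(t_i)^T=\hat C_R^T\hat C_R,$$
with $\hat C_R$ the upper triangular Cholesky factor. The *Wald vector* is
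$$T(R)=\hat C_R(\hat\beta_R-\beta_R^*),$$
with $T(R)=0$ if $\hat J_R$ is singular. Its last entry is the usual $z$-statistic of the last coefficient. Since the order of the basis is arbitrary, this covers every coefficient.

### 2.3 *The Ideal Leaf.*

Suppose that $f$ has $D$ continuous derivatives and depends only on $s\ge1$ coordinates, say the first $s$. The estimator is not told which, and $s=d$ is allowed. Put
$$h=(\lambda/n)^{1/(2D+s)},\qquad N=h^{-s}.$$
The *base* of a box $R$ is its projection on the first $s$ coordinates, and $c_R$ is the center of the base. The *shape* of $R$ is the vector $x\in(0,\infty)^s$ for which the base has sides $hx_1,\dots,hx_s$. Write $V(x)=x_1\cdots x_s$.

For $t\in[0,1]^s$, let $a(t)=b''(f(t))\,w_s(t)$, where $w_s$ is the marginal design density of the first $s$ coordinates. In multi-index notation, define
$$e(t,x)=\frac{a(t)}2\sum_{|\alpha|=D}\{\partial^\alpha f(t)\}^2x^{2\alpha}\prod_{j=1}^s\frac{(\alpha_j!)^2}{(2\alpha_j)!\,(2\alpha_j+1)!},$$
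$$\Phi(t,x)=\frac1{V(x)}+e(t,x),\qquad \Phi_*(t)=\inf_x\Phi(t,x),\qquad \rho(t)=\frac{2D}{2D+s}\Phi_*(t).$$
Up to the factor $\lambda N$, the two terms of $\Phi$ are the penalty and the approximation error per unit volume when leaves of shape $x$ are used near $t$.

Call $t$ *rigid* if $\Phi(t,\cdot)$ has exactly one minimizer $x^*(t)$. Call it *loose* if it is not rigid and $\Phi_*(t)>0$. Lemma 1 in the appendix gives a criterion with the following consequences.

- If $D=1$ or $s=1$, there are no loose points.
- A point at which all pure derivatives $\partial_j^Df$, $j\le s$, are nonzero is rigid.
- If $D=s=2$, a point is loose exactly when $\partial_1\partial_2f\ne0$ and $\partial_1^2f\,\partial_2^2f=0$ there.

A box is *$\gamma$-ideal* if $c_R$ is rigid, $|x_j/x_j^*(c_R)-1|\le\gamma$ for $j\le s$, and its other $d-s$ sides have length at least $1-\gamma$.

### 2.4 *Moment-Interpolating Refinement.*

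Let $d=1$. Kolaczyk and Nowak suggest smoothing the fit by the moment interpolation of Donoho *et al.* (2000). We use a one-step version.

For a leaf $R$ with two neighbors, let $\tilde f_R$ be the polynomial of degree less than $3D$ whose moments of order less than $D$ match those of the fit on each of the three leaves. It exists and is unique, because a polynomial for which all these moments vanish has at least $D$ zeros in each leaf. Between the centers of consecutive leaves $R,R'$, set
$$\tilde f(t)=\frac{(c_{R'}-t)\tilde f_R(t)+(t-c_R)\tilde f_{R'}(t)}{c_{R'}-c_R}.$$
Thus $\tilde f(t)=\sum_R\pi_R^T\hat\beta_R$, with weight vectors $\pi_R$ that depend only on $t$ and the partition. The standard error that ignores selection is
$$\mathrm{se}(t)=\Big(\sum_R\pi_R^T\hat J_R^{-1}\pi_R\Big)^{1/2}.$$

## 3 Properties of the Selected Leaves

Below, $G$ and $G_j$, $j\in\mathbb Z$, are independent $N(0,I_k)$ vectors.

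### 3.1 *Inference Across the Leaves.*

Call a data-dependent recursive partition $\hat{\mathcal P}$ *nearly optimal* if
$$L(\hat{\mathcal P})\ge\max_{\mathcal P}L(\mathcal P)-o_P(\lambda N).$$
Within this tolerance, it may depend on the responses in any way.

**Theorem 1** *Assume the model of Section 2.1 and (2). Let $f\in C^D([0,1]^d)$ depend only on the first $s$ coordinates. Suppose that $\int\rho>0$ and that the loose points have Lebesgue measure zero. Then, for every nearly optimal $\hat{\mathcal P}$, the following limits hold in probability.*

*i. (Scale.) We have $\#(\hat{\mathcal P})/N\to\int\rho$. For every $\gamma>0$, the fraction of leaves that are $\gamma$-ideal tends to one.*

*ii. (Loss.) With $K$ the Kullback–Leibler divergence,*
$$\frac{K(p_\theta,p_{\hat\theta})}{\lambda\,\#(\hat{\mathcal P})}\to\frac{s}{2D}.$$

*iii. (Trend.) For every bounded continuous $g$ on $[0,1]^s\times\mathbb R^k$,*
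$$\frac1{\#(\hat{\mathcal P})}\sum_{R\in\hat{\mathcal P}}g(c_R,T(R))\to\frac{\int Eg(t,G)\,\rho(t)\,dt}{\int\rho(t)\,dt}.$$
*In particular, for each coefficient and each $p\in(0,1)$, the fraction of leaves whose unadjusted Wald interval of nominal level $p$ contains its target tends to $p$.*

The limit in part iii is a product measure. Coverage is therefore also correct within each fixed box on which $\rho$ has positive integral. The search need only be solved to within a vanishing fraction of the total penalty. Part ii says that, given $s$, the loss can be read from the number of leaves.

The hypothesis on loose points cannot be omitted.

**Theorem 2** *Let the responses be Gaussian with unit variance and the random design uniform. Suppose that $\lambda/\log n\to\infty$ and $\lambda=o(n)$. Let $f$ be a polynomial of degree $D$ whose points are loose, for example $f(t)=t_1t_2$ with $D=2$. For each $p\in(0,1)$ there is a nearly optimal partition on which the fraction of nominal level $p$ intervals covering the intercept converges in probability to a limit smaller than $p$.*

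For a polynomial of degree $D$ in this model, all points are of the same type. Among such targets with $\rho>0$, rigidity is therefore necessary and sufficient for validity over all nearly optimal partitions.

### 3.2 *Inference at a Fixed Point.*

In one dimension, averaging over the leaves is unnecessary, and $f$ may be arbitrarily inhomogeneous away from the point of interest.

**Theorem 3** *Assume the model of Section 2.1 with $d=1$, and (2). Let $\hat{\mathcal P}$ maximize (1). Suppose that $f$ is measurable, has $D$ continuous derivatives near $t_0\in(0,1)$, and satisfies $f^{(D)}(t_0)\ne0$. Put*
$$h_0=hx^*(t_0)=\left\{\frac{(2D)!\,(2D+1)!\;\lambda}{D\,(D!)^2\,n\,a(t_0)\,f^{(D)}(t_0)^2}\right\}^{1/(2D+1)}.$$
*Then the leaves within any fixed multiple of $h_0$ from $t_0$ have length $h_0\{1+o_P(1)\}$. Moreover, every subsequence has a further subsequence along which the marked point process*
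$$\big\{\big((c_R-t_0)/h_0,\;T(R)\big):R\in\hat{\mathcal P}\big\}$$
*converges in distribution to $\{(U+j,G_j):j\in\mathbb Z\}$, where $U$ is a random shift independent of the $G_j$.*

The law of $U$ does not matter for studentized statistics.

**Corollary 1** *Under the conditions of Theorem 3, suppose also that near $t_0$ the function $f$ has $D+1$ continuous derivatives and $w$ is Lipschitz. If $\lambda=o(n^{2/(2D+3)})$, then*
$$\frac{\tilde f(t_0)-f(t_0)}{\mathrm{se}(t_0)}\ \Rightarrow\ N(0,1),$$
*and $\mathrm{se}(t_0)$ is of exact order $h_0^D/\sqrt\lambda$ in probability.*

The approximation error of the unrefined fit on a leaf is of order $h_0^D$. The refinement removes its leading term and leaves an error smaller by the factor $\sqrt\lambda$. This parallels the bias correction of Cattaneo *et al.* (2020) for partitions that do not depend on the responses.

## 4 Examples

### 4.1 *Photon Counts and Packet Loss.*

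Consider equispaced Poisson counts with mean $e^f$ and log-linear pieces, as in the gamma-ray burst analysis of Kolaczyk and Nowak. A sum of pulses on a positive constant background is smooth away from the peaks. At each such point with $f''(t_0)\neq0$, the selected intervals have asymptotic length
$$h_0=\left\{\frac{360\,\lambda}{n\,e^{f(t_0)}f''(t_0)^2}\right\}^{1/5}.$$
The reported scale thus measures the curvature of the log intensity relative to the photon count. With $\lambda=4\log n$, the interval $\tilde f(t_0)\pm1.96\,\mathrm{se}(t_0)$ has asymptotic coverage $95\%$.

For binomial data with $r$ trials and loss probability $P(t)$, the same statements hold on the logit scale, with $e^f$ replaced by $rP(1-P)$.

### 4.2 *Optimal Regression and Classification Trees.*

For $D=1$, minimizing $\Phi$ gives
$$\rho(t)=\Big\{\frac{a(t)}{12}\Big\}^{s/(s+2)}\prod_{j\le s}|\partial_jf(t)|^{2/(s+2)}.$$
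Theorem 1 therefore applies to every $C^1$ function whose $s$ relevant partial derivatives are simultaneously nonzero somewhere. This includes every nonconstant analytic function, since a product of nonzero analytic functions is nonzero. For Gaussian responses the conclusion concerns the ordinary $z$-intervals for leaf means. For Bernoulli responses it concerns the ordinary intervals for leaf log-odds.

## 5 Discussion

For smooth, nondegenerate targets, both parts of a multiscale GLM fit have a precise meaning. The leaves estimate an explicit local scale, and their coefficients have asymptotically the same error distribution as on a partition fixed in advance.

The results are for fixed $f$ and $d$, and give no rate of convergence. The approximation may be slow when $\lambda$ is of order $\log n$. We do not claim coverage conditional on the exact tree, or on leaves singled out for their extreme estimates. Greedy trees need not be nearly optimal and are not covered, nor are targets with edges when $d\ge2$. Theorem 2 constructs a nearly optimal partition, and the behavior of the exact maximizer at loose points remains open.

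## 6 Appendix: Proofs

Positive constants $c,C$ may change from line to line. Put $z_i=y_i-b'(\theta_i)$. These variables are centered and uniformly subexponential. Inner products and norms are sums over the design points of the box under discussion. For admissible $q$, let
$$K_R(q)=\sum_{t_i\in R}\{b(q(t_i))-b(\theta_i)-b'(\theta_i)(q(t_i)-\theta_i)\}.$$
This is strongly convex in the fitted values and comparable to $\|q-\theta\|^2$. Define
$$\Lambda(R)=\max_q\{\langle z,q-\theta\rangle-K_R(q)\},\qquad B(R)=K_R(q_R^*),\qquad \kappa(R)=1-\Lambda(R)/\lambda.$$
Maximizing (1) is the same as minimizing the total *cost* $\sum_R\kappa(R)$. Near-optimality means attaining the minimum to within $o_P(N)$. Note that $nh^{2D}=\lambda N$ and $nh^s/\log n\to\infty$.

We use two standard facts.

**(F1)** For a Vapnik–Chervonenkis class of sets and a random design, with probability tending to one every set $E$ in the class satisfies
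$$|\#\{i:t_i\in E\}-nw(E)|\le C\{(nw(E)\log n)^{1/2}+\log n\},$$
where $w(E)=\int_Ew$ (Boucheron *et al.* 2005, Section 5.1). We apply this to the sets $R\cap\{|f-q|\ge u\}$, $u\ge0$. They form such a class because $q$ ranges over a finite-dimensional space. From now on we condition on a sequence of designs with this property. For the equispaced design, the bound holds for unions of boundedly many intervals.

**(F2)** For $r$ design points and deterministic weights $|g_i|\le1$,
$$E\sup_R\Big|\sum_{t_i\in R}g_iz_i\Big|^2\le Cr,$$
the supremum being over boxes. If the covariances of finitely many such processes, normalized by $r^{-1/2}$, converge uniformly to those of white noise integrals, then the processes converge jointly to those integrals in the uniform norm (Pollard 1990, Sections 7 and 10). By enlarging the probability space, we may realize this convergence in probability.

**Lemma 1** *Let $\mathcal A(t)=\{\alpha:|\alpha|=D,\ \partial^\alpha f(t)\ne0\}$. The point $t$ is rigid if and only if no nonzero $v\in\mathbb R^s$ satisfies*
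$$\textstyle\sum_jv_j\ge0\quad\text{and}\quad\alpha\cdot v\le0\ \text{ for all }\alpha\in\mathcal A(t). \tag{3}$$
*The rigid set is relatively open. On it, $\Phi(t,\cdot)$ is coercive and strictly convex in $\log x$, the functions $x^*$ and $\Phi_*$ are continuous, and*
$$1/V(x^*)=\rho,\qquad V(x^*)\,e(t,x^*)=s/(2D). \tag{4}$$
*If (3) has a solution with $\sum_jv_j>0$, then $\Phi_*(t)=0$. At a loose point, (3) has a nonzero integer solution with $\sum_jv_j=0$.*

**Proof:** In the variable $u=\log x$, $\Phi$ is a positive combination of $\exp(-\sum_ju_j)$ and the functions $\exp(2\alpha\cdot u)$, $\alpha\in\mathcal A(t)$. Moving along a solution of (3) never increases it, which rules out a unique minimizer.

If there is no nonzero solution, the largest exponent is at least $c|u|$. Then $\Phi$ is coercive, and it is strictly convex because the exponent vectors span $\mathbb R^s$. This holds uniformly at nearby points, whose sets $\mathcal A$ contain $\mathcal A(t)$. Openness and continuity follow. Differentiating $\Phi(t,rx^*)$ at $r=1$ gives (4).

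If $\sum_jv_j>0$, subtracting a small constant from each $v_j$ makes every exponent strictly decreasing along $v$, so $\Phi_*(t)=0$. Finally, (3) defines a rational polyhedral cone, which contains a nonzero integer vector whenever it is nontrivial. ∎

**Lemma 2** *There is $c_0>0$ such that, with probability tending to one, every box satisfies*
$$\kappa(R)\ge c_0\{1+K_R(\hat q_R)/\lambda\}\ge c_0\{1+B(R)/\lambda\}.$$
*No smoothness of $f$ is needed.*

**Proof:** Boxes cut out at most $n^{2d}$ nonempty sets of design points. On each, the vectors $u=q-\theta$ lie in a fixed space of dimension at most $k+1$. With probability tending to one, the projection of $z$ on every one of these spaces has norm at most $C\log n$. Write $K(u)=K_R(q)$ and $X(u)=\langle z,u\rangle-K(u)$. If $\|u\|\ge\log^2n$, then $X(u)\le-K(u)/2$ for large $n$.

Cover the remaining admissible vectors by $(\log n)^{O(1)}$ compact sets of admissible vectors, each of diameter at most $1/\log n$. In each set choose a minimizer $u'$ of $K$. For $0<\eta<1$ and $u$ in that set,
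$$X(u)+\eta K(u)\le X(u')+\eta K(u')+C.$$
For $0<r<1$, strong convexity of $b$ gives
$$\log Ee^{rX(u')}=\sum_i\{b(\theta_i+ru_i')-rb(\theta_i+u_i')-(1-r)b(\theta_i)\}\le-r\eta K(u'),$$
provided $\eta=\eta(r)$ is small. Hence $P\{X(u')+\eta K(u')>x\}\le e^{-rx}$. Take $x=(2d+\delta/2)\log n$ and $r$ close to one. A union bound and (2) complete the proof. ∎

Call a box *$\epsilon$-regular* if its shape lies in $[\epsilon,1/\epsilon]^s$ and its other sides have length at least $\epsilon$. Let $\mu$ be the measure with density $w/w_s$. Its marginal on the first $s$ coordinates is Lebesgue measure, so $\omega(R)=N\mu(R)/V(x)$ is at most one.

**Lemma 3** *Fix $\epsilon$ and $M$. Consider the $\epsilon$-regular boxes whose bases lie within distance $Mh$ of a point $t$, near which $f$ is $C^D$. Parts (a) and (b) hold uniformly over these boxes and over compact sets of such points.*

*(a) $B(R)/\lambda=\omega(R)V(x)\,e(t,x)+o(1)$.*

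*(b) There is a random variable $\xi_t$ with $E\xi_t\le C$ such that*
$$|\Lambda(R)+B(R)-\langle z,q_R^*-\theta\rangle|\le\xi_t,\qquad |K_R(\hat q_R)-B(R)|\le\xi_t,\qquad |\langle z,q_R^*-\theta\rangle|\le\sqrt\lambda\,\xi_t.$$

*(c) Let $t$ vary with $n$ and converge to an interior point near which $f$ is $C^D$. Rescale the first $s$ coordinates by $(\cdot-t)/h$. Then $\sup_R|T(R)-Z(R)|\to0$ in probability, where $Z$ is a continuous Gaussian process. Its values are $N(0,I_k)$ and are independent on disjoint boxes.*

**Proof:** By (F1), the design points in $R$, mapped affinely to the unit cube, have an empirical distribution uniformly close to a product measure. Its first factor is uniform and its second has a density bounded above and below. In particular, the empirical root mean square and the supremum norm are equivalent on polynomials of bounded degree.

Taylor expansion gives $B(R)\le C\lambda$, and hence $q_R^*-f=O(h^D)$ on $R$. Thus $K_R$ may be replaced by $\{b''(f(t))/2+o(1)\}\|q-\theta\|^2$, and $\theta$ by the Taylor polynomial of degree $D$. Under the product measure, the residual of a monomial of degree $D$ in the first $s$ coordinates is the corresponding product of monic Legendre polynomials. These products are mutually orthogonal. On an interval of length $l$, the monic Legendre polynomial of degree $j$, divided by $j!$, has mean square $l^{2j}(j!)^2/\{(2j)!(2j+1)!\}$. This proves (a), and identifies $f-q_R^*$ up to $o(h^D)$.

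Let $\Pi$ project on polynomials of degree less than $D$. Optimality and strong convexity give
$$c\|\hat q_R-q_R^*\|^2\le K_R(\hat q_R)-B(R)\le\langle z,\hat q_R-q_R^*\rangle.$$
So $\|\hat q_R-q^*_R\|\le C\|\Pi z\|$, and the first two quantities in (b) are at most $C\|\Pi z\|^2$. Apply (F2) with two kinds of weights: the monomials in the rescaled coordinates, and $h^{-D}$ times the difference between $\theta_i$ and the Taylor polynomial of degree $D-1$ at $t$. Since $h^D(nh^s)^{1/2}=\sqrt\lambda$, this proves (b).

It follows that $\hat q_R-q_R^*$ tends uniformly to zero in probability, so the constraint $\Theta_0$ is inactive. Subtracting the two score equations gives
$$\sum_{t_i\in R}z_i\phi(t_i)=\{\hat J_R+o_P(nh^s)\}(\hat\beta_R-\beta^*_R).$$
Let $\nu$ be Lebesgue measure on $\mathbb R^s$ times the conditional design distribution of the other coordinates at the limit point. Let $W$ be white noise with intensity $\nu$. Then (F2) gives (c), with $Z(R)=C_R^{-T}\int_R\phi\,dW$ and $C_R$ the Cholesky factor of $\int_R\phi\phi^Td\nu$. ∎

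Now assume that $f\in C^D([0,1]^d)$. Cover $[0,1]^s$ by $O(N)$ cubes of side $h$. Each meets the bases of boundedly many $\epsilon$-regular boxes of any one partition. Part (b) and Markov's inequality therefore give
$$\sup_{\mathcal P}\sum_{R\in\mathcal P\ \epsilon\text{-regular}}\big\{|\kappa(R)-1-B(R)/\lambda|+|K_R(\hat q_R)-B(R)|/\lambda\big\}=o_P(N). \tag{5}$$

**Lemma 4** *Let $S'$ be a compact set of rigid points, and put $m(R)=N\int_R\Phi_*1_{S'}\,d\mu$. If $\epsilon$ is small and $n$ is large, then on the event of Lemma 2 every box that is not $\epsilon$-regular satisfies $\kappa(R)\ge2m(R)$.*

**Proof:** We may assume $m(R)\ge c_0/2$, so that the volume $|R|$ is at least $ch^s$. Since $R$ is not regular, some side of its base is then at least $Ah$, where $A\to\infty$ as $\epsilon\to0$.

Cover $S'$ by finitely many open balls such that, on the ball centered at $t\in S'$, each $\partial^\alpha f$ with $\alpha\in\mathcal A(t)$ is bounded away from zero. Choose $\eta>0$ so that any base with sides at most $\eta$ that meets $S'$ lies in one ball. Divide each side of the base of $R$ that exceeds $\eta$ into equal parts of length between $\eta/2$ and $\eta$. This produces boundedly many boxes, and one of them, $R'$, has $m(R')\ge c\,m(R)$. Its shape $x$ satisfies
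$$V(x)\ge N|R'|\ge c\,m(R)\ge c,\qquad\max_jx_j\ge A.$$
Let $t$ be the center of a ball containing its base. By coercivity, some $\alpha\in\mathcal A(t)$ has $x^{2\alpha}\ge A'$, where $A'\to\infty$ as $\epsilon\to0$.

Take the mixed finite difference of order $\alpha$, with steps $hx_j/(2D)$. It annihilates $q_R^*$. Applied to $f$ within $R'$, it has absolute value at least $ch^Dx^\alpha$. Every such stencil thus contains a point where $|f-q_R^*|\ge ch^Dx^\alpha$, with a smaller $c$. Averaging over translates of the stencil shows that this inequality holds on a fixed fraction of the volume of $R'$.

By (F1), it holds at $cn|R'|$ or more design points. In the equispaced case, the set in question is a union of boundedly many intervals by Rolle's theorem, and $\theta_i=f(t_i)+O(1/n)$. Hence
$$B(R)/\lambda\ge cN|R'|\,x^{2\alpha}\ge cA'm(R),$$
with $c$ independent of $\epsilon$. Lemma 2 finishes the proof. ∎

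The next lemma is the reason that selection has no effect in the limit.

**Lemma 5** *Let $Z$ be a continuous Gaussian process indexed by the unit cubes $I=u+(0,1]^s$. Suppose its values are $N(0,I_k)$, are independent on disjoint cubes, and satisfy $E|Z(I)-Z(I')|^2\le C|u-u'|$. Let $F$ be bounded and Lipschitz, with $EF(G)=0$. If $Q$ is a box with sides between $cM$ and $CM$, $M\ge2$, then*
$$E\sup_{\mathcal T}\Big|\sum_{I\in\mathcal T,\ I\subset Q}F(Z(I))\Big|\le CM^{s-1/3},$$
*where $\mathcal T$ ranges over all families of disjoint unit cubes that cover $Q$.*

**Proof:** Each unit cube contains exactly one integer point. At the price of $O(M^{s-1})$ boundary terms, we may sum over the integer points $v\in Q$. Write the cube containing $v$ as $v-o(v)+(0,1]^s$, with offset $o(v)\in(0,1]^s$.

Consider the segment of $Q$ through $v$ parallel to the $j$th axis. The cubes meeting it cut it into consecutive unit intervals, clipped at its two ends. Hence $o_j$ is the same at all integer points of this segment. The whole sum is therefore determined by $O(M^{s-1})$ numbers in $(0,1]$.

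Classify the tilings by these numbers, rounded to multiples of $1/M$. There are at most $\exp(CM^{s-1}\log M)$ classes. Choose one tiling from each nonempty class. For a chosen tiling the summands are independent, bounded and centered. By Hoeffding's inequality, the expected maximum over the chosen tilings is at most $C(M^{2s-1}\log M)^{1/2}$.

In any other tiling, the cube containing $v$ is within $C/M$ of the corresponding cube of its representative. Dudley's entropy bound shows that the supremum of $|Z(I)-Z(I')|$ over such pairs of cubes containing $v$ has mean at most $C(\log M/M)^{1/2}$. Summing over $v$ proves the lemma. ∎

**Proof of Theorem 1:**

*Step 1: an upper bound on the cost.* Given $\eta>0$, monotone convergence provides finitely many shapes whose pointwise minimum of $\Phi$ has integral at most $\int\Phi_*+\eta$. Divide $[0,1]^s$ into small fixed cubes, and assign to each the best of these shapes at its center. Tile each cube by congruent bases whose shape is within $o(1)$ of the assigned one, leaving the other coordinates uncut.

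This partition is recursive. If the cubes are small enough, Lemma 3(a) and (5) bound its cost by $N(\int\Phi_*+2\eta)+o_P(N)$. Since $\eta$ is arbitrary,
$$\sum_{R\in\hat{\mathcal P}}\kappa(R)\le N\int\Phi_*+o_P(N). \tag{6}$$

*Step 2: most leaves are ideal.* Let $S\subset S'$ be finite unions of closed cubes, consisting of rigid points of $(0,1)^s$. By hypothesis, such sets can carry all but an arbitrarily small part of $\int\Phi_*$. Define $m$ and choose $\epsilon$ as in Lemma 4.

For a regular box and every $t$ in its base, Lemma 3(a) gives
$$1+\frac{B(R)}\lambda=N\mu(R)\Big\{\frac1{\omega(R)V(x)}+e(t,x)\Big\}+o(1).$$
The expression in braces is at least $\Phi_*(t)$, so the left side is at least $m(R)-o(1)$.

Suppose also that $c_R\in S$ and that $R$ is not $\gamma$-ideal. Then either $x$ is bounded away from $x^*(c_R)$, or $\omega(R)$ is bounded away from one. By Lemma 1, the lower bound improves to $(1+c_1)m(R)-o(1)$. Here $c_1\in(0,1]$ depends on $S$ and $\gamma$, but not on $S'$ or $\epsilon$.

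Let $\mathcal B$ consist of the leaves of this last kind, together with all irregular leaves. Summing the lower bounds and using Lemma 4, (5) and (6), we get
$$c_1\sum_{R\in\mathcal B}m(R)\le N\int_{(S')^c}\Phi_*+o_P(N).$$
The function $\Phi_*$ is bounded away from zero on $S$. Regular leaves whose bases meet $S$ but whose centers lie outside it have total volume $o(1)$. Enlarging $S'$ therefore shows that the $\gamma$-ideal leaves with $c_R\in S$ cover $S\times(0,1]^{d-s}$ up to volume $o_P(1)$. This remains true for some deterministic sequence $\gamma=\gamma_n\to0$. Let $\mathcal I$ be the corresponding set of leaves.

*Step 3: parts i and ii.* By (4), the leaves in $\mathcal I$ satisfy, uniformly,
$$N\mu(R)=1/\rho(c_R)+o(1),\qquad B(R)/\lambda=s/(2D)+o(1).$$
Hence $N^{-1}\sum_{R\in\mathcal I}\delta_{c_R}$ converges weakly in probability to the measure with density $\rho1_S$. By (5), the leaves in $\mathcal I$ have total cost $N\int_S\Phi_*+o_P(N)$, and total loss $\lambda N\{(s/2D)\int_S\rho+o_P(1)\}$.

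Subtracting their cost from (6) and applying Lemma 2 gives
$$\sum_{R\in\hat{\mathcal P}\setminus\mathcal I}\{1+K_R(\hat q_R)/\lambda\}\le\frac N{c_0}\int_{S^c}\Phi_*+o_P(N). \tag{7}$$
Enlarging $S$ proves parts i and ii. It also proves part iii for functions of $c_R$ alone.

*Step 4: part iii.* It suffices to treat bounded Lipschitz $g$ with $Eg(t,G)=0$ for every $t$. Fix $S$ and a large $M$, and take a grid of cubes $Q$ of side $Mh$. Call $Q\subset S$ *covered* if $\mathcal I$ covers all but a fraction $\gamma_n'$ of $Q\times(0,1]^{d-s}$. By Step 2, we can choose $\gamma_n'\to0$ so that all but $o_P(N)$ of these cubes are covered. Only $CN/M+o_P(N)$ leaves of $\mathcal I$ fail to have their base inside a covered cube.

Consider all families of disjoint $\gamma_n$-ideal boxes, centered in $S$, whose bases meet $Q$ and which cover it in this sense. Let $Y_Q$ be the supremum over these families of $|\sum g(c_R,T(R))|$, the sum being over the boxes with base inside $Q$. For fixed $M$, the families have bounded size, so $Y_Q$ is bounded.

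Take any sequence of cubes $Q$ converging to a point $t\in S$, and rescale the $j$th coordinate by $hx^*_j(t)$. Any limit of the families has bases that are unit cubes with disjoint interiors and that cover the rescaled $Q$ up to a null set. Their half-open versions are then disjoint and cover it exactly. By compactness, the families are uniformly within $o(1)$ of such exact tilings.

On boxes with unit cubes as bases and full remaining sides, the process $Z$ of Lemma 3(c) satisfies the hypotheses of Lemma 5, uniformly in $t\in S$. Apply that lemma with $F=g(t,\cdot)$, allowing $O(M^{s-1})$ further boundary terms. Since the sequence of cubes was arbitrary,
$$\limsup_n\max_QEY_Q\le CM^{s-1/3},$$
with $C$ independent of $M$. There are at most $N/M^s$ cubes, so $\limsup_n N^{-1}E\sum_QY_Q\le CM^{-1/3}$. Together with (7), we have
$$\frac1N\Big|\sum_{R\in\hat{\mathcal P}}g(c_R,T(R))\Big|\le\frac1N\sum_QY_Q+\frac CM+\frac{\|g\|_\infty}{c_0}\int_{S^c}\Phi_*+o_P(1).$$
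Let $n\to\infty$, then $M\to\infty$, and finally enlarge $S$. ∎

**Proof of Theorem 2:** Here $e$, $\Phi$ and $\Phi_*>0$ do not depend on $t$. For Gaussian noise, the projections in the proof of Lemma 2 have squared norm at most $C\log n=o(\lambda)$. Therefore, uniformly over all boxes,
$$\kappa(R)\ge\{1-o_P(1)\}\{1+B(R)/\lambda\}.$$
Fix $\epsilon<1/\Phi_*$. If $|R|\ge\epsilon h^s$, then (F1) makes the empirical and uniform mean squares of polynomials of degree at most $D$ asymptotically equal on $R$. Hence $1+B(R)/\lambda\ge\{1-o(1)\}N|R|\Phi_*$. This also holds trivially for smaller boxes. The minimum cost is thus at least $N\Phi_*-o_P(N)$.

Choose a shape $x$ with $\Phi(x)\le\Phi_*+\eta$, and an integer vector $v$ as in Lemma 1. The shape $x_j'=2^{v_j}x_j$ has the same volume, and $\Phi(x')\le\Phi(x)$. Tile the domain by congruent blocks of shape $(\max(x_j,x_j'))_j+o(1)$. Each block can be cut into $r=2^{\sum_j\max(v_j,0)}\ge2$ leaves in two ways, one for each shape. By Lemma 3(a) and (5), every combination of these choices is a recursive partition with cost at most $N(\Phi_*+\eta)+o_P(N)$.

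In each block, choose the cut for which more intercept intervals miss their targets. The two cuts use disjoint sets of coordinates. Their intercept statistics therefore converge to the standardized row sums and column sums of an $r\times r$ array of independent standard normals.

Let $X$ and $X'$ count the misses among the rows and among the columns. Both have mean $r(1-p)$. They differ with positive probability, since all row sums can be small while a column sum is large. The blocks are independent, so the overall fraction of misses tends to
$$E\max(X,X')/r>1-p.$$
This limit does not depend on $\eta$. Letting $\eta\to0$ slowly makes the partition nearly optimal. ∎

**Proof of Theorem 3:** Measure position by $(t-t_0)/h_0$, and let $l$ denote length in these units.

*Step 1: the leaves have length $1+o_P(1)$.* In any bounded range, Lemma 3 gives, uniformly for $l\ge\epsilon$,
$$\Lambda(R)/\lambda=-l^{2D+1}/(2D)+o_P(1).$$
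Suppose that a leaf contains an interval of length 4 in this range. Cut it at the ends and at the middle of that interval. This adds at most three leaves. Since $\Lambda$ of a union is at most the sum over its parts, the log-likelihood rises by at least
$$\lambda\{(4^{2D+1}-2\cdot2^{2D+1})/(2D)+o_P(1)\}\ge\lambda\{24+o_P(1)\}.$$
This contradicts optimality, with probability tending to one.

Define the reduced cost of an interval to be $\kappa(R)-(2D+1)l/(2D)$. For $l\ge\epsilon$ it equals $\psi(l)+o_P(1)$, where
$$\psi(l)=1+\frac{l^{2D+1}-(2D+1)l}{2D}\ge(l-1)^2,\qquad\psi(1)=\psi'(1)=0.$$
For $l<\epsilon$ it is at least $c_0/2$, by Lemma 2, if $\epsilon$ is small.

Each leaf in a bounded range begins a run of leaves with total length between $M$ and $M+4$. Replacing the run by equal intervals of length $1+O(1/M)$ gives a total reduced cost of at most $C/M+o_P(1)$. The linear terms in the two reduced costs agree, so the original run obeys the same bound. A leaf with $|l-1|>\gamma$ would make its total at least $\min(c_0/2,\gamma^2)-o_P(1)$. Taking $M$ large proves the first assertion.

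*Step 2: reduction to a shift.* Fix a large integer $M$. Moving the knots of $\hat{\mathcal P}$ to design points, without regrouping the data, changes their rescaled positions by $o(1)$. Let $\mathcal C$ be the finite set of partitions with knots at design points in which every leaf meeting $(-M,M]$ has $|l-1|\le\gamma_n$. For a suitable $\gamma_n\to0$, it contains $\hat{\mathcal P}$ with probability tending to one. Let $u(\mathcal P)\in\mathbb R/\mathbb Z$ be the position of the first nonnegative knot, modulo one.

On these leaves use the expansion $\Lambda(R)=-B(R)+\langle z,q_R^*-\theta\rangle+O_P(1)$ of Lemma 3(b). Split the inner product into the terms inside and outside $(-M,M]$. By the proof of Lemma 3(a), $h^{-D}(q_R^*-\theta)$ is a fixed nonzero multiple of the Legendre polynomial $P_D$ on the leaf, up to $o(1)$. The error is a polynomial with vanishing coefficients plus a vanishing Taylor remainder that does not depend on $R$. Therefore (F2) gives, uniformly on $\mathcal C$,
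$$\lambda^{-1/2}L(\mathcal P)=\text{const}+H(\mathcal P)+Y(u(\mathcal P))+o_P(1),\qquad Y(u)=\int_{-M}^M\chi(x-u)\,dW(x). \tag{8}$$
Here:

- the constant does not depend on $\mathcal P$;
- $\chi$ is a nonzero multiple of the periodic extension of $P_D(2x-1)$, $0<x\le1$;
- $H$ depends only on the responses outside the window;
- $W$ is a Brownian motion coupled to the responses inside the window, and is independent of $H$.

The same $W$ serves in Lemma 3(c).

*Step 3: the remainder in (8) does not affect the shift.* We need a quantitative form of the uniqueness of a Gaussian maximizer (compare Kim and Pollard 1990). By Rodrigues' formula,
$$\int_{-1}^1P_D(x)e^{i\pi x}dx=\frac{(i\pi)^D}{2^DD!}\int_{-1}^1(1-x^2)^D\cos(\pi x)\,dx.$$
The last integral is positive, because $(1-x^2)^D$ decreases strictly on $[0,1]$ and $\cos(\pi x)$ is antisymmetric about $1/2$. Thus $\chi$ has a nonzero first Fourier coefficient. It follows that
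$$Y(u)=\zeta\cdot\sigma(u)+Y^\circ(u),$$
where $\zeta\sim N(0,I_2)$ is independent of $Y^\circ$, and $\sigma(u)$ travels once around a circle of positive radius.

Condition on $H$ and $Y^\circ$. The maximum $\Psi(\zeta)$ of $H+Y\circ u$ over $\mathcal C$ is convex and Lipschitz in $\zeta$, with a constant that does not depend on $n$. For $\eta>0$ and the coordinate vectors $\mathbf e_1,\mathbf e_2$, put
$$\Delta_j=\Psi(\zeta+\sqrt\eta\,\mathbf e_j)+\Psi(\zeta-\sqrt\eta\,\mathbf e_j)-2\Psi(\zeta).$$
The Gaussian convolution of a Lipschitz function has bounded second derivatives, so $E\Delta_j\le C\eta$. If two partitions with shifts $u,u'$ are both within $\eta$ of the maximum, evaluating the perturbed maxima at them gives
$$\sqrt\eta\,|\sigma_j(u)-\sigma_j(u')|\le\Delta_j+2\eta.$$
The set of shifts of all such partitions therefore has expected diameter at most $C\sqrt\eta$. By (8), $u(\hat{\mathcal P})=\tilde u+o_P(1)$, where $\tilde u$ is the shift of a maximizer of $H+Y\circ u$ and is a function of $(H,Y)$.

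*Step 4: independence.* The process $Y$ depends on $W$ only through the folded motion
$$\bar W(x)=\sum_{j=-M}^{M-1}\{W(j+x)-W(j)\},\qquad0\le x\le1.$$
Let $\bar W'$ be an independent copy, and define $W'$ on the window by
$$dW'(j+x)=dW(j+x)+\{d\bar W'(x)-d\bar W(x)\}/(2M).$$
The deviations of independent Gaussian copies from their average are independent of that average. Hence $W'$ is a Brownian motion independent of $(H,\bar W)$, and so of $\tilde u$. The vectors $Z$ computed from $W'$ on the unit intervals with knots $\tilde u+\mathbb Z$ are therefore independent $N(0,I_k)$ vectors, independent of $\tilde u$.

On any fixed range, $W-W'=O_P(M^{-1/2})$ uniformly. By integration by parts and Lemma 3(c), these vectors differ from the corresponding $T(R)$ by $O_P(M^{-1/2})+o_P(1)$. Pass to a subsequence along which $u(\hat{\mathcal P})$ converges in law on the circle, and then let $M\to\infty$. ∎

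**Proof of Corollary 1:** Only the four leaves nearest $t_0$ enter. On each, let $q_R^\circ$ be the Lebesgue least squares projection of $f$, with coefficients $\beta_R^\circ$. The function $b'(f)-b'(q_R^\circ)$ has supremum and total variation $O(h^D)$ on $R$, and
$$\{b'(f)-b'(q^\circ_R)\}\,w=\{a(t_0)+O(h)\}(f-q^\circ_R).$$
Since $f-q_R^\circ$ is orthogonal to $\phi$, (F1) and summation by parts give
$$\sum_{t_i\in R}\{b'(\theta_i)-b'(q_R^\circ(t_i))\}\phi(t_i)=O\big(nh^{D+2}+h^D(nh\log n)^{1/2}+1\big).$$
Strong convexity then yields $\beta_R^*-\beta_R^\circ=O(h^{D+1})+o((nh)^{-1/2})$.

The weights $\pi_R$ are continuous functions of the rescaled knots, including when $t_0$ crosses the center of a leaf. They reproduce polynomials of degree $D$, so $\sum_R\pi_R^T\beta_R^\circ=f(t_0)+O(h^{D+1})$. Because they reproduce constants, $\sum_R|\pi_R|^2$ is bounded away from zero.

The condition on $\lambda$ says exactly that $h^{D+1}=o((nh)^{-1/2})$. Also, $\hat J_R=nh_0a(t_0)\{I_k+o_P(1)\}$. Hence $\mathrm{se}(t_0)$ has order $(nh)^{-1/2}=h^D/\sqrt\lambda$, and
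$$\frac{\tilde f(t_0)-f(t_0)}{\mathrm{se}(t_0)}=\frac{\sum_R\pi_R^TT(R)}{(\sum_R|\pi_R|^2)^{1/2}}+o_P(1).$$
Along each convergent subsequence in Theorem 3, the limit of the right side is standard normal given $U$. The whole sequence therefore converges to $N(0,1)$. ∎
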